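\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\UU}{\mathbb{U}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\bet}{\mathsf{Beta}}

\title{Polynomial-time Bayes by randomized predictive recursion for well-specified normal location mixtures on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive recursion (PR) and its particle approximation, the PRticle filter, are fast substitutes for the Bayes estimator under a Dirichlet process mixture. We prove that, in the basic univariate case, the Bayes solution itself can be computed in polynomial time. The algorithm samples the PR update and repeatedly replaces old particles, so its transitions are those of the classical P\'olya urn Gibbs sampler. We assume a normal location kernel with known variance, a fixed precision, and a base density on a compact interval that has bounded variation and is bounded away from zero. For iid data generated by any mixing distribution on that interval, almost surely for all large $n$, both the urn sampler and the collapsed Gibbs sampler mix in polynomial time from every initial state. The exponent is an absolute constant, although a large one. The proof uses canonical moments and a random matrix model to limit how far the posterior departs from log-concavity.

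\smallskip
\emph{Keywords and phrases:} canonical moments; Dirichlet process; Gibbs sampler; mixing time; mixture model; predictive recursion.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a mixture density
\begin{equation}\label{eq:mix}
m_P(x)=\int_\UU k(x\mid u)\,P(du),
\end{equation}
where the kernel $k$ is given and the mixing distribution $P$ is to be estimated. Equivalently, each $X_i$ is a noisy measurement of a latent variable $U_i$ drawn from $P$. The standard Bayesian analysis gives $P$ a Dirichlet process prior \citep{ferguson,lo}. The posterior is then explicit, but it is a sum over all partitions of the sample, so it has to be approximated.

One approach is Gibbs sampling \citep{escobar,mac94,neal}. These samplers move one observation at a time, and concern that they become trapped among competing clusterings has motivated alternatives such as split--merge moves \citep{jain}. For finite mixtures, \citet{tosh} constructed data sets on which Gibbs sampling is exponentially slow, while \citet{mou} obtained polynomial mixing for a special Metropolis chain and a power posterior in a symmetric two-component model. Computational guarantees are also available for nonparametric maximum likelihood \citep[e.g.,][]{zhang}, which is a convex problem. For a Dirichlet process mixture of normals, however, we know of no polynomial bound for any posterior sampling algorithm. Sampling from the prior, combined with the prior mass estimates of \citet{gv}, leads only to bounds of the form $\exp\{(\log n)^C\}$ with $C>1$.

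A second approach gives up on the exact posterior. \citet{newton} introduced \emph{predictive recursion} (PR) as a quick approximation to the posterior mean, and it has since been studied as an estimator in its own right \citep{tmg}. \citet{dm} implement PR with weighted particles. Their PRticle filter suffers from attrition, meaning that many particles lose their weight, and one remedy they suggest is to bring in fresh particles and revisit the data. They leave the analysis of such remedies open, and they ask whether the Monte Carlo effort has to grow exponentially with $n$.

We ask the same question about the target that PR was designed to approximate. If the PR update is sampled and old particles are replaced, the result is the P\'olya urn Gibbs sampler. Is a polynomial amount of replacement enough to reach the exact posterior? We prove that it is, for the univariate normal location kernel with known variance, a fixed precision, a base density of bounded variation that is bounded away from zero on a compact interval, and iid data from the model. The true mixing distribution on that interval is arbitrary. No separation or smoothness is needed, and the sampler can start anywhere.

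Section~\ref{S:back} reviews PR and the facts about moments that we use. Section~\ref{S:urn} describes the algorithm and states Theorem~\ref{thm:gap}, a polynomial spectral gap bound that holds almost surely for all large $n$. It then deduces a polynomial-time $L_1$ approximation of the Bayes estimator. Section~\ref{S:conc} discusses what remains open, and the proofs are in the appendices.

\section{Background}\label{S:back}

\subsection{Predictive recursion and the Bayes estimator}

From an initial guess $P_0$ and weights $w_i\in(0,1)$, PR computes
\begin{equation}\label{eq:pr}
P_i(du)=(1-w_i)P_{i-1}(du)+w_i\,\frac{k(X_i\mid u)P_{i-1}(du)}{m_{P_{i-1}}(X_i)}.
\end{equation}
If $w_i=(\alpha+i)^{-1}$, then $P_1$ is the posterior mean under the prior $P\sim\mathsf{DP}(\alpha,P_0)$. In general the agreement ends after the first observation.

Suppose $P_0$ has a density $p_0$. By the urn scheme of \citet{bm}, the posterior of the latent variables is
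\begin{equation}\label{eq:latent}
\Pi_n(dU_1,\ldots,dU_n)\propto\prod_{i=1}^n k(X_i\mid U_i)\Bigl(\alpha P_0+\sum_{j<i}\delta_{U_j}\Bigr)(dU_i).
\end{equation}
Their ties define a partition $\CC$ of $\{1,\ldots,n\}$. Writing $k_B(u)=\prod_{i\in B}k(X_i\mid u)$, its posterior is
\begin{equation}\label{eq:part}
\pi_n(\CC)\propto\prod_{B\in\CC}\alpha\,(|B|-1)!\int k_B\,dP_0 .
\end{equation}
Given $\CC$, the locations of the blocks are independent, with densities $p_B\propto k_Bp_0$. The posterior mean of $P$ therefore has density
\[
\bar p_n=\sum_\CC\pi_n(\CC)\,g_\CC,\qquad g_\CC=\frac{\alpha p_0+\sum_{B\in\CC}|B|\,p_B}{\alpha+n}.
\]

\subsection{Canonical moments and random matrices}

Let $\UU=[-R,R]$, write $\mu_l=\int u^l\,P(du)$, and let $\MM_l$ be the convex set of all vectors $(\mu_1,\ldots,\mu_l)$ arising from distributions on $\UU$. The first three facts below are classical; see \citet{ds}.

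\begin{itemize}
\item[(C1)] If $(\mu_1,\ldots,\mu_{l-1})$ is interior to $\MM_{l-1}$, then $\mu_l$ ranges over an interval $[\mu_l^-,\mu_l^+]$. Its relative position $\theta_l=(\mu_l-\mu_l^-)/(\mu_l^+-\mu_l^-)$ is the $l$th \emph{canonical moment}. This defines a triangular diffeomorphism between the interior of $\MM_l$ and $(0,1)^l$, and
\[
\mu_l^+-\mu_l^-=(2R)^l\prod_{j<l}\theta_j(1-\theta_j).
\]

\item[(C2)] The endpoints $\mu_l^\pm$ are attained by distributions $Q_l^\pm$ with the given first $l-1$ moments. Each is supported on the roots of a monic polynomial $\Omega_l^\pm$ of degree $l$. All these roots lie in $\UU$, and $\Omega_l^-\geq0\geq\Omega_l^+$ on $\UU$.

\item[(C3)] Distributions $\sum_{j=1}^M\omega_j\delta_{u_j}$ with exactly $M$ atoms, all in $(-R,R)$, correspond bijectively to $\theta\in(0,1)^{2M-1}$. Write $\theta_l=\sin^2\xi_l$ with $\xi_l\in(0,\pi/2)$, and set $\xi_0=0$. Let $L$ be the lower bidiagonal $M\times M$ matrix whose entries $L_{11},L_{21},L_{22},L_{32},\ldots$ are $\cos\xi_{l-1}\sin\xi_l$ for $l=1,2,\ldots$. Then the $u_j$ are the eigenvalues of
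\[
J=2R\,LL^\top-RI,
\]
and the $\omega_j$ are the squared first coordinates of its unit eigenvectors.
\end{itemize}

The last fact is due to \citet[][Proposition~5.3 and Theorem~2]{kn}, whose coefficients are the numbers $2\theta_l-1$.

\begin{itemize}
\item[(C4)] Let $a>0$, and let $(u,\omega)$ have density proportional to $\prod_{j<j'}|u_j-u_{j'}|^{2a}\prod_j\omega_j^{a-1}$ on the product of $\UU^M$ and the simplex. Then the canonical moments are independent, with
\begin{align*}
\theta_{2j-1}&\sim\bet\bigl((M-j)a+1,\ (M-j)a+1\bigr),&&j\leq M,\\
\theta_{2j}&\sim\bet\bigl((M-j)a,\ (M-j-1)a+2\bigr),&&j<M.
\end{align*}
\end{itemize}

We will take $a=\alpha/M$. That the spectral measures of such matrices approach Dirichlet processes in this regime was shown by \citet{ntt}. We need a quantitative version of this connection, at the level of posteriors and for a prescribed base measure.

\section{Urn filter approximation}\label{S:urn}

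\subsection{Algorithm}

Replace the second distribution in \eqref{eq:pr} by one particle drawn from it. With $G_0=P_0$ and $w_i=(\alpha+i)^{-1}$, this gives
\[
U_i\sim\frac{k(X_i\mid u)\,G_{i-1}(du)}{m_{G_{i-1}}(X_i)},\qquad
G_i=(1-w_i)G_{i-1}+w_i\delta_{U_i}=\frac{\alpha P_0+\sum_{j\leq i}\delta_{U_j}}{\alpha+i}.
\]
The conditional mean of this update is exactly the PR update. The new particle is either a copy of an old one or a fresh draw from $P_0$ tilted by the likelihood. Algorithm~\ref{algo} alternates this update with replacement of old particles.

\begin{algorithm}[ht]
Input: data, precision $\alpha$, base distribution $P_0$, and integers $T_1,T_2,\ldots$\;
\For{$i=1,\ldots,n$}{
draw $U_i$ from the distribution proportional to $k(X_i\mid u)(\alpha P_0+\sum_{j<i}\delta_{U_j})(du)$\;
\For{$t=1,\ldots,T_i$}{
\emph{relocate}: give each block $B$ of tied particles a new common location drawn from $p_B$\;
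\emph{replace}: choose $j\leq i$ uniformly and redraw $U_j$ from the distribution proportional to $k(X_j\mid u)(\alpha P_0+\sum_{j'\neq j}\delta_{U_{j'}})(du)$\;
}}
return $U_1,\ldots,U_n$ and their partition $\CC$.
\caption{\textbf{Urn filter}}\label{algo}
\end{algorithm}

These moves are all known. The first is sequential imputation \citep{liu,mcl}, the replacement is due to \citet{escobar}, and the relocation to \citet{bush}. Inserting Markov moves into a filter is the idea of \citet{gb}. One step of the inner loop costs $O(n)$ arithmetic operations and univariate draws. When $P_0$ is uniform and the kernel is normal, the continuous draws are from truncated normal distributions.

At stage $n$, the inner loop induces a Markov chain on partitions, which we call the \emph{urn sampler}. We also consider the \emph{collapsed sampler} \citep{mac94}. It chooses $j$ uniformly and redraws $\CC$ from $\pi_n$ given the partition $\CC_{-j}$ of the other indices. These are random-scan forms of Algorithms~2 and~3 of \citet{neal}. In stationarity, successive partitions are conditionally iid given $(j,U_{-j})$ for the first sampler, and given $(j,\CC_{-j})$ for the second. Hence both are reversible for $\pi_n$ and have nonnegative eigenvalues.

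\subsection{Convergence}

After shifting and rescaling, we may take the kernel variance to be one and the interval to be centered. Write $\phi$ for the standard normal density.

\begin{thm}\label{thm:gap}
Let $k(x\mid u)=\phi(x-u)$ and $\UU=[-R,R]$. Fix $\alpha>0$, and let $p_0$ be of bounded variation and bounded away from zero on $\UU$. Let $X_1,X_2,\ldots$ be iid from $m_{P^\star}$, where $P^\star$ is any distribution on $\UU$. Then, almost surely for all large $n$, the urn sampler and the collapsed sampler both have spectral gap at least $n^{-b}$, where $b=133$. From any initial partition, the law of either chain after $t$ steps is within
\[
n^n\exp(-t\,n^{-b})
\]
of $\pi_n$ in total variation.
\end{thm}

\begin{proof}
See Appendix~\ref{A:main}.
\end{proof}

The exponent has not been optimized and is not a guide to run lengths. It does not depend on $R$, $\alpha$, $p_0$ or $P^\star$, although the sample size from which the bound applies does. The theorem covers finite mixtures, whatever the spacing of their atoms, as well as continuous and singular mixing distributions. In particular, it covers the model in the univariate case of Example~1 of \citet{dm}.

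Theorem~1 of that paper says that the PRticle filter converges in $L_1$ to the PR estimate as the number of particles grows, with $n$ fixed. Here is a counterpart for the Bayes estimate, with polynomial dependence on $n$.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{thm:gap}, run Algorithm~\ref{algo} with $T_i=i^{b+2}$. Almost surely for all large $n$, the law of $(U_1,\ldots,U_n)$ given the data is within $e^{-n}$ of $\Pi_n$ in total variation. If $\hat p_{n,N}$ is the average of $g_\CC$ over $N$ independent runs, then
\[
\E\Bigl\{\int_\UU|\hat p_{n,N}-\bar p_n|\,du\ \Big|\ X_1,\ldots,X_n\Bigr\}\leq 2e^{-n}+nN^{-1/2}.
\]
\end{cor}

\begin{proof}
See Appendix~\ref{A:cor}.
\end{proof}

Given the latent variables, the posterior of $P$ is $\mathsf{DP}(\alpha+n,G_n)$. The same total variation bound therefore holds for the resulting draws of $P$, so the filter also delivers posterior uncertainty about the mixing distribution.

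\subsection{Why attrition does not trap the filter}

The log-likelihood is concave in $P$, so the difficulty comes from the prior. It favors distributions with few large atoms, and these lie near the boundary of the moment space, where the prior density can be enormous. Passing between two sparse configurations might require many unlikely particle births at once.

The proof first discards the moments that the data cannot see. Only $o(\log n)$ remain, so we can afford to lose a constant factor for each. Next, the distances to the successive boundaries $\mu_l^\pm$, measured in the metric of the likelihood, shrink by a factor of at least $\sqrt l/R$ at index $l$. On a small ball, the indices therefore fall into three groups. For early indices the boundary is far away, and the prior varies by a bounded factor. For late indices the likelihood is flat, and the canonical moments are essentially independent betas. In between is a window of $o(\sqrt{\log n})$ indices, each costing a factor $\exp\{O(\sqrt{\log n})\}$. The total loss relative to a log-concave distribution is thus $n^{o(1)}$. Concavity of the log-likelihood then joins these local estimates into a global one.

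\section{Conclusion}\label{S:conc}

For well-specified normal location mixtures on an interval, under the prior conditions of Theorem~\ref{thm:gap}, a sampled version of PR with polynomially many replacements recovers the exact Bayes solution. The usual one-at-a-time Gibbs moves suffice for this, without tempering or split--merge proposals.

The true exponent remains to be determined. The proof also does not cover unbounded base measures, unknown kernel variance or misspecified data. Correct specification is used only in Lemma~\ref{lem:lik}, to control the gradient and the curvature of the log-likelihood.

The multivariate case, which motivated the PRticle filter, is open as well. In $d$ dimensions the number of relevant moments is of order $(\log n/\log\log n)^d$, so a constant loss per moment is no longer polynomial when $d\geq2$. It would be useful to know whether this is a real barrier, since that would give a computational reason to prefer PR in multivariate problems.

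\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{A:main}

\subsection{Conventions}

Throughout, $n$ is large, and $C,c$ are positive constants that depend only on $(R,\alpha,p_0)$ and may change from line to line. Set
\[
\lambda=\sqrt{\log n},\quad \Lambda=e^{C_0\lambda},\quad D=\Bigl\lceil\frac{\log n}{\sqrt{\log\log n}}\Bigr\rceil,\quad M=n^{11},\quad a=\frac\alpha M,
\]
where $C_0$ is a constant large enough for Lemmas~\ref{lem:lik} and~\ref{lem:geo}. Both $\Lambda$ and $C^D$ are $n^{o(1)}$. Moreover, $\Lambda$ exceeds every power of $\log n$, and $C^D/\sqrt{D!}$ is smaller than every power of $1/n$.

Give $\MM=\MM_D$ the norm $\|\mu\|^2=\sum_{l\leq D}\mu_l^2/l!$, in which its diameter is at most $C$. Let $\BB(\mu,\varrho)$ denote a closed ball in $\MM$, and let $\mu^\star$ be the moment vector of $P^\star$. We identify the interior of $\MM$ with the cube of angles $(\xi_1,\ldots,\xi_D)$.

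Let $f_l$ be the density of $\xi_l$ under (C4). If $\theta_l\sim\bet(s_l,s_l')$, then $f_l\propto\sin^{2s_l-1}\cos^{2s_l'-1}$. Since $s_l'\geq1$, this is log-concave or decreasing, and hence unimodal. For $l\leq D$, the parameters $s_l,s_l'$ lie in $[c,C]$.

Write $\partial_l=\partial/\partial\xi_l$, and let $|\nabla h|$ be the sum of the absolute partial derivatives of $h$, in the angles unless stated otherwise. For a finite measure $\nu$, let $\kappa(\nu)$ be the least constant such that
\[
\inf_{\gamma\in\mathbb R}\int|h-\gamma|\,d\nu\leq\kappa(\nu)\int|\nabla h|\,d\nu
\]
for all bounded smooth $h$. We use four standard properties.
\begin{itemize}
\item[(P1)] Multiplying $\nu$ by a function whose logarithm has oscillation at most $s$ increases $\kappa$ by a factor of at most $e^s$.
\item[(P2)] For a product measure, $\kappa(\bigotimes_j\nu_j)\leq2\max_j\kappa(\nu_j)$.
\item[(P3)] For a unimodal density on an interval, $\kappa$ is at most the length of the interval.
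\item[(P4)] For a log-concave density on a bounded convex set, $\kappa$ is at most the Euclidean diameter of the set.
\end{itemize}
The first is immediate. For the second, pass between two independent draws one factor at a time. For the third, integrate $h'$ outward from the mode. The last is the isoperimetric inequality of \citet{ls} combined with the coarea formula.

\subsection{The likelihood}

Let $m^\star=m_{P^\star}$, let $H_l$ be the Hermite polynomials orthonormal for $\phi$, and put $\psi_l=H_l\phi/m^\star$. The generating function of the $H_l$ gives the familiar expansion \citep[e.g.,][]{wy}
\[
m_P/m^\star=1+\sum_{l\geq1}y_l\psi_l,\qquad y_l=(\mu_l-\mu_l^\star)/\sqrt{l!}.
\]
Let $y$ and $\psi$ be the vectors of the first $D$ terms, so that $|y|=\|\mu-\mu^\star\|$, and define
\[
\ell(\mu)=\sum_{i=1}^n\log\{1+y^\top\psi(X_i)\},\qquad\mu\in\MM.
\]

\begin{lem}\label{lem:lik}
Almost surely for all large $n$, the function $\ell$ is finite and concave on $\MM$, and the following hold.
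\begin{itemize}
\item[(a)] For all $i\leq n$ and $u,u'\in\UU$, we have $|X_i|\leq3\lambda$ and $k(X_i\mid u)\leq\Lambda k(X_i\mid u')$.
\item[(b)] If $P$ has moment vector $\mu$, then $|\sum_i\log(m_P/m^\star)(X_i)-\ell(\mu)|\leq1$.
\item[(c)] $\ell(\mu)\leq\Lambda-n\|\mu-\mu^\star\|^2/\Lambda$ on $\MM$.
\item[(d)] For every $\varepsilon>0$, $\ell$ has Lipschitz constant at most $\Lambda(\sqrt n+n\varepsilon)$ on $\BB(\mu^\star,\varepsilon)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from normal tail bounds and the Borel--Cantelli lemma. It also gives $|\log(m_P/m^\star)(X_i)|\leq C\lambda$. We have $|\log(m^\star/\phi)(x)|\leq R|x|+R^2/2$ and, by Cram\'er's inequality, $|H_l(x)|\leq2e^{x^2/4}$. Thus $|\psi_l(X_i)|\leq n^3$ for all $l$, and the terms with $l>D$ contribute at most $n^{-3}$ to the expansion at $X_i$. This proves (b), together with
\begin{equation}\label{eq:range}
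e^{-C\lambda}\leq1+y^\top\psi(X_i)\leq e^{C\lambda}.
\end{equation}
In particular, $\ell$ is finite and concave.

Put $S=\sum_i\psi(X_i)$ and $\Sigma=\sum_i\psi(X_i)\psi(X_i)^\top$. We claim that
\begin{equation}\label{eq:gram}
|S|\leq e^{C\lambda}\sqrt n,\qquad e^{-C\lambda}nI\preceq\Sigma\preceq e^{C\lambda}nI.
\end{equation}
Each $\psi_l(X_1)$ has mean zero, and
\[
\E\psi_l(X_1)^2\leq2e^{R^2}\int H_l(x+R)^2\phi(x)\,dx=2e^{R^2}\sum_{j=0}^l\binom lj\frac{R^{2j}}{j!}\leq Ce^{2R\sqrt l}.
\]
Apply Kolmogorov's maximal inequality to the coordinates of $S$, and Markov's inequality to the trace of $\Sigma$. For large $C$, the probability that an upper bound in \eqref{eq:gram} fails for some $n\in(2^{j-1},2^j]$ is at most $e^{-\sqrt j}$, which is summable.

For the lower bound, retain only the observations with $|X_i|\leq\lambda/2$, for which $|\psi_l\psi_{l'}|\leq n^{1/7}$. By Hoeffding's inequality and Borel--Cantelli, every entry of the retained part of $\Sigma/n$ is eventually within $n^{-1/4}$ of its mean. For $q=\sum_{l\leq D}y_lH_l$, the Hermite recurrence gives $\int x^2q^2\phi\leq4(D+1)|y|^2$. Since $D=o(\lambda^2)$,
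\[
\int_{|x|\leq\lambda/2}q^2\phi^2/m^\star\geq e^{-C\lambda}\int_{|x|\leq\lambda/2}q^2\phi\geq\tfrac12e^{-C\lambda}|y|^2.
\]
This proves \eqref{eq:gram}.

By \eqref{eq:range} and Taylor's theorem, $\ell\leq y^\top S-e^{-C\lambda}y^\top\Sigma y$, which gives (c). In the coordinates $y$, the gradient of $\ell$ at zero is $S$, and its Hessian has norm at most $e^{C\lambda}n$ throughout $\MM$. This gives (d).
\end{proof}

From now on, the data are fixed and satisfy Lemma~\ref{lem:lik}.

\subsection{Distances to the boundary of the moment space}

For $1\leq l\leq D$, define
\[
\sigma_l^\pm=\frac{|\mu_l-\mu_l^\pm|}{\sqrt{l!}},\qquad\sigma_l=\min(\sigma_l^-,\sigma_l^+),\qquad t_l=\min(\theta_l,1-\theta_l),
\]
and put $\sigma_0=1$. Since $t_l/2\leq\theta_l(1-\theta_l)\leq t_l$, fact (C1) gives
\begin{equation}\label{eq:rec}
\frac R{\sqrt l}\,\sigma_{l-1}\leq\sigma_l^-+\sigma_l^+=\frac{\sigma_l}{t_l}\leq\frac{2R}{\sqrt l}\,\sigma_{l-1},
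\qquad\text{and hence}\qquad
\sigma_{l+j}\leq\frac{R^j}{\sqrt{j!}}\,\sigma_l .
\end{equation}

\begin{lem}\label{lem:geo}
Let $1\leq l\leq D$.
\begin{itemize}
\item[(a)] The functions $\sigma_l^\pm$ and $\sigma_l$ extend to concave, $\Lambda$-Lipschitz functions on $\MM$.
\item[(b)] Suppose $\mu,\mu'\in\MM$ share $\theta_1,\ldots,\theta_{l-1}\in(0,1)$, and their $l$th canonical moments lie on the same side of $1/2$. Then $\|\mu-\mu'\|\leq\Lambda\max\{\sigma_l(\mu),\sigma_l(\mu')\}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $P$ have moment vector $\mu$. Consider monic polynomials $\Omega$ of degree $l$ that are nonnegative on $\UU$ and have all their roots there. Since $\int\Omega\,dP=\mu_l-\mu_l^-+\int\Omega\,dQ_l^-$, fact (C2) shows that
\[
\sqrt{l!}\,\sigma_l^-=\min_\Omega\int\Omega\,dP=\int\Omega_l^-\,dP.
\]
Thus $\sigma_l^-$ is a minimum of affine functions of $\mu$. The coefficient of $u^{l-j}$ in $\Omega$ is at most $\binom ljR^j$ in absolute value, so each of these functions has Lipschitz constant at most
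\[
\sum_j\binom ljR^j\sqrt{(l-j)!/l!}\leq e^{R\sqrt l}\leq\Lambda.
\]
The same argument with nonpositive polynomials applies to $\sigma_l^+$. This proves (a).

For (b), suppose $\theta_l\leq1/2$, the other case being the same. Divide $u^{l+j}$ by $\Omega_l^-$. The remainder has the same integral under $P$ and $Q_l^-$. The quotient is the complete symmetric polynomial of degree $j$ in $u$ and the $l$ roots, so its absolute value on $\UU$ is at most $\binom{l+j}{l}R^j$. Therefore
\[
\Bigl|\int u^{l+j}\,d(P-Q_l^-)\Bigr|\leq\binom{l+j}{l}R^j\sqrt{l!}\,\sigma_l(\mu).
\]
The distance from $\mu$ to the moment vector of $Q_l^-$ is then at most
\[
\sigma_l(\mu)\sum_{j\geq0}\frac{R^j(l+j)^{j/2}}{j!}\leq\sigma_l(\mu)\bigl(e^{R\sqrt{2l}}+C\bigr)\leq\tfrac12\Lambda\sigma_l(\mu).
\]
The same $Q_l^-$ serves for $\mu'$, so the triangle inequality completes the proof.
\end{proof}

\subsection{Isoperimetry on the moment space}

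Let $\nu$ be the measure on $\MM$ with density $e^\ell\prod_{l\leq D}f_l(\xi_l)$ in the angles. The next lemma is the central step.

\begin{lem}\label{lem:local}
Let $\mu^\circ\in\MM$ and $1/n\leq\varrho\leq1$. Suppose $\ell$ has Lipschitz constant at most $\Lambda^6/\varrho$ on $\BB(\mu^\circ,3\varrho)$. Then, for every bounded smooth $h$, there is a number $\gamma$ such that
\[
\int_{\BB(\mu^\circ,\varrho)}|h-\gamma|\,d\nu\leq n^2\int_{\BB(\mu^\circ,3\varrho)}|\nabla h|\,d\nu.
\]
\end{lem}

\begin{proof}
Write $\BB_j=\BB(\mu^\circ,j\varrho)$ and $\delta=\varrho\Lambda^{-7}$. On any subset of $\BB_3$ of diameter at most $\Lambda\delta$, the oscillation of $\ell$ is at most one. All estimates below are uniform in $\mu^\circ$ and $\varrho$.

\emph{Step 1: the window.} Let $l_0\geq1$ be the first index with $\sigma_{l_0}(\mu^\circ)\leq6\Lambda\varrho$. Let $r$ be the least integer with $9R^r/\sqrt{r!}\leq\Lambda^{-8}$, and set $l_1=l_0+r$. By \eqref{eq:rec} and Stirling's formula,
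\[
l_0=O(\log n/\log\log n),\qquad r=O(\lambda/\log\lambda),
\]
so $l_1\leq D$. By Lemma~\ref{lem:geo}(a) and \eqref{eq:rec}, the following hold on $\BB_3$:
\begin{equation}\label{eq:window}
\frac12\leq\frac{\sigma_l}{\sigma_l(\mu^\circ)}\leq\frac32\ \ (l<l_0),\qquad
\sigma_l\leq C\Lambda\varrho\ \ (l\geq l_0),\qquad\sigma_{l_1}\leq\delta.
\end{equation}

\emph{Step 2: moving away from the boundary.} For a point $\mu\in\BB_1$ in the interior of $\MM$, let $\tau$ be the first index with $\sigma_\tau(\mu)\leq\delta$. Then $l_0\leq\tau\leq l_1$. Define the \emph{fiber} of $\mu$ to consist of the interior points that have the same $\theta_1,\ldots,\theta_{\tau-1}$, have $\theta_\tau$ on the same side of $1/2$, and satisfy $\sigma_\tau\leq\delta$. Here $1/2$ itself counts as the left side. Distinct fibers are disjoint. By Lemma~\ref{lem:geo}(b), each has diameter at most $\Lambda\delta$, so it lies in $\BB_2$ and $\ell$ varies by at most one on it.

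In the angles $\xi_\tau,\ldots,\xi_D$, a fiber $F$ is a box. Its only constraints are the side of $\theta_\tau$ and
\[
t_\tau\leq\bar t:=\min\{1/2,\ \delta/(\sigma_\tau^-+\sigma_\tau^+)\}.
\]
By (P1)--(P3), the conditional law $\nu_F$ of $\nu$ on $F$ has $\kappa(\nu_F)\leq C$. Let the \emph{core} $F'$ be the part of $F$ where $t_\tau\geq\bar t/2$ and $t_l\geq1/4$ for $\tau<l\leq l_1$. The beta parameters lie in $[c,C]$, so $\nu_F(F')\geq c^{r+1}$. If $\gamma_F$ is a median of $h$ under $\nu_F$, then, for any $\gamma$,
\[
\nu_F(F')\,|\gamma_F-\gamma|\leq\int_F|h-\gamma_F|\,d\nu_F+\int_{F'}|h-\gamma|\,d\nu_F.
\]
It follows that
\begin{equation}\label{eq:fiber}
\int_F|h-\gamma|\,d\nu_F\leq C^{r+1}\Bigl\{\int_F|\nabla h|\,d\nu_F+\int_{F'}|h-\gamma|\,d\nu_F\Bigr\}.
\end{equation}
Since $\sigma_l>\delta$ for $l<\tau$, the lower bound in \eqref{eq:rec} shows that, on every core,
\[
\sigma_l\geq\delta':=\delta\{R/(4\sqrt D)\}^{r+1}\quad\text{for all }l\leq l_1.
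\]
As $r\log D=O(\lambda)$, we have $\delta'\geq\varrho e^{-C\lambda}$.

\emph{Step 3: a nearly log-concave region.} Let $\KK$ be the projection onto the first $l_1$ moments of the set
\[
\{\mu\in\BB_2:\sigma_l(\mu)\geq\delta'\text{ for all }l\leq l_1\}.
\]
It is convex by Lemma~\ref{lem:geo}(a). Let $\GG$ be the set of all interior points of $\MM$ that project into $\KK$. Then $\GG$ contains every core. Lemma~\ref{lem:geo}(b) with $l=l_1$ shows that $\GG\subset\BB_3$. It also shows that, on $\GG$, the function $\ell$ is within one of $\bar\ell(\mu_1,\ldots,\mu_{l_1})$, its supremum over the remaining moments. The function $\bar\ell$ is concave.

Use $(\mu_1,\ldots,\mu_{l_1},\xi_{l_1+1},\ldots,\xi_D)$ as coordinates, so that $\GG=\KK\times(0,\pi/2)^{D-l_1}$. By (C1), the density of $\nu$ is proportional to
\[
e^\ell\rho\prod_{l>l_1}f_l,\qquad\text{where}\qquad
\rho=\prod_{l\leq l_1}\frac{\theta_l^{s_l-1}(1-\theta_l)^{s_l'-1}}{\sigma_l^-+\sigma_l^+}.
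\]
By \eqref{eq:window} and the bound on $\delta'$, the oscillation of $\log\sigma_l$ on $\KK$ is $O(1)$ for $l<l_0$ and $O(\lambda)$ for $l_0\leq l\leq l_1$. By \eqref{eq:rec}, the same bounds hold for $\log(\sigma_l^-+\sigma_l^+)$ and $\log t_l$.

These bounds also hold for $\log\theta_l$ and $\log(1-\theta_l)$. This is clear if $\theta_l$ stays on one side of $1/2$. Otherwise, since $\KK$ is connected, $t_l=1/2$ somewhere on it, and then both logarithms lie between $0$ and $-\log2-\operatorname{osc}_\KK\log t_l$. Altogether,
\[
\operatorname{osc}_\KK\log\rho\leq C\{l_0+(r+1)\lambda\}=o(\log n).
\]
The Euclidean diameter of $\KK$ is at most $C^D$. By (P1)--(P4), the restriction of $\nu$ to $\GG$ therefore has $\kappa\leq n^{o(1)}$ in the present coordinates.

To return to the angles, differentiate $\tan^2\xi_l=\sigma_l^-/\sigma_l^+$. Lemma~\ref{lem:geo}(a) gives $|\partial\xi_l/\partial\mu_j|\leq\Lambda/\delta'\leq n^{1+o(1)}$ on $\KK$, for $j,l\leq l_1$. Hence, for some $\gamma$,
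\[
\int_\GG|h-\gamma|\,d\nu\leq n^{1+o(1)}\int_\GG|\nabla h|\,d\nu.
\]
Use this $\gamma$ in \eqref{eq:fiber} and integrate over the fibers, which cover $\BB_1$ up to a null set. Since $C^{r+1}=n^{o(1)}$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:global}
We have $\kappa(\nu)\leq n^{2+o(1)}$.
\end{lem}

\begin{proof}
Put $\varepsilon_0=\Lambda^2/\sqrt n$. By Lemma~\ref{lem:lik}(d), Lemma~\ref{lem:local} applies to $\BB(\mu^\star,\varepsilon_0)$. After subtracting a constant from $h$, we may therefore assume that
\begin{equation}\label{eq:center}
\int_{\BB(\mu^\star,\varepsilon_0)}|h|\,d\nu\leq n^2\int|\nabla h|\,d\nu.
\end{equation}
The rest of $\MM$ is covered by $O(\log n)$ shells $\{\varepsilon<\|\mu-\mu^\star\|\leq2\varepsilon\}$, with $\varepsilon=2^j\varepsilon_0\leq C$. For each shell, set $\varrho=\Lambda^3/(n\varepsilon)\leq\varepsilon/\Lambda$. Cover the shell by balls of radius $\varrho$ whose centers form a maximal $\varrho$-separated subset of it. Let $\BB$ be one of these balls, and write $j\BB$ for the concentric ball of radius $j\varrho$. On $9\BB$, the Lipschitz constant of $\ell$ is at most $4\Lambda n\varepsilon=4\Lambda^4/\varrho$, so Lemma~\ref{lem:local} applies to $3\BB$.

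We claim that $\nu(3\BB)\geq e^\Lambda\nu(\BB)$. Let $\mu$ maximize $\ell$ on $\BB$, and put $d=\|\mu-\mu^\star\|\geq\varepsilon/2$. Lemma~\ref{lem:lik}(c) gives $\ell(\mu)\leq-nd^2/(2\Lambda)$. Move a distance $\varrho$ from $\mu$ toward $\mu^\star$, arriving at $\mu'$. By concavity and $\ell(\mu^\star)=0$,
\[
\ell(\mu')\geq(1-\varrho/d)\,\ell(\mu)\geq\ell(\mu)+\Lambda^2/4.
\]
The ball $\BB(\mu',n^{-2})$ lies in $3\BB$, and $\ell\geq\ell(\mu')-1$ on it. By (C3), $\mu_l=(J^l)_{11}$, $\|J\|\leq R$ and $\|\partial_jJ\|\leq C$. So the moment vector is $C$-Lipschitz in each angle, and this small ball contains a cube of angles with side $n^{-3}$. That cube has probability at least $n^{-CD}$ under $\prod_lf_l$. Since $\nu(\BB)\leq e^{\ell(\mu)}$ and $D\log n=o(\Lambda)$, the claim follows.

Let $\gamma$ be the number that Lemma~\ref{lem:local} supplies for $3\BB$. Then
\[
\nu(3\BB)\,|\gamma|\leq\int_{3\BB}|h-\gamma|\,d\nu+\int_{3\BB}|h|\,d\nu,
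\]
and so, by the claim,
\[
\int_\BB|h|\,d\nu\leq\int_\BB|h-\gamma|\,d\nu+\nu(\BB)|\gamma|
\leq2n^2\int_{9\BB}|\nabla h|\,d\nu+e^{-\Lambda}\int_{3\BB}|h|\,d\nu.
\]
By a volume comparison in $\mathbb R^D$, each point belongs to at most $19^D$ of the balls $9\BB$ from one shell, and thus to $n^{o(1)}$ in all. Summing over the balls and adding \eqref{eq:center} gives
\[
\int|h|\,d\nu\leq n^{2+o(1)}\int|\nabla h|\,d\nu+\frac12\int|h|\,d\nu.\qedhere
\]
\end{proof}

\subsection{A random matrix version of the posterior}

Define
\[
W(u)=\int\log|u-u'|\,p_0(u')\,du',\qquad V=2\alpha W-\log p_0.
\]
Extended by zero, $p_0$ has a finite measure as its derivative, so $W'$ is locally integrable. Hence $V$ has bounded variation on $\UU$. Consider the auxiliary prior under which $(u,\omega)$ has density proportional to
\begin{equation}\label{eq:aux}
\prod_{j<j'}|u_j-u_{j'}|^{2a}\prod_{j=1}^Me^{-V(u_j)}\omega_j^{a-1}.
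\end{equation}
Set $\eta=1/(Mn^3)$ and introduce labels $z\in\{1,\ldots,M\}^n$. Let $\tilde\Pi$ be the law of $(u,\omega,z)$ whose density is proportional to \eqref{eq:aux} times
\begin{equation}\label{eq:labels}
\prod_{i=1}^n(\omega_{z_i}+\eta)\,k(X_i\mid u_{z_i}).
\end{equation}
The shift $\eta$ will keep logarithmic derivatives bounded. Ties among the labels define a partition $\CC$. This construction is used only in the proof.

\begin{lem}\label{lem:compare}
Uniformly over partitions, $\tilde\Pi(\CC)=\{1+o(1)\}\pi_n(\CC)$.
\end{lem}

\begin{proof}
A partition with blocks $B_1,\ldots,B_q$ has unnormalized weight
\begin{equation}\label{eq:weight}
\frac{M!}{(M-q)!}\ \E\prod_{j\leq q}(\omega_j+\eta)^{|B_j|}\ \E\prod_{j\leq q}k_{B_j}(u_j),
\end{equation}
with expectations under \eqref{eq:aux}. Lowering one exponent by one in a Dirichlet moment of order at most $n$ multiplies that moment by at most $(\alpha+n)/a$. The shift $\eta$ therefore contributes a factor between $1$ and $\{1+\eta(\alpha+n)/a\}^n=1+o(1)$. By the Dirichlet moment formula and $n^2/M\to0$, the first two factors in \eqref{eq:weight} have product
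\[
\{1+o(1)\}\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{j\leq q}\alpha\,(|B_j|-1)!.
\]
In view of \eqref{eq:part}, it remains to show that $\E\prod_j\tilde k_j(u_j)=1+o(1)$, where $\tilde k_j=k_{B_j}/\int k_{B_j}\,dP_0$.

We first bound the density of $u$ with respect to $P_0^{\otimes M}$. It is proportional to $e^Z$, where
\[
Z=a\sum_{j\neq j'}\log|u_j-u_{j'}|-2\alpha\sum_jW(u_j).
\]
With $\bar W=\int W\,dP_0$, Jensen's inequality shows that the normalizing constant is at least $e^{-\alpha(M+1)\bar W}$. Let $g(x)=\frac12\log(x^2+M^{-2})$. The function $g(x)-\log|x|$ is nonnegative and has integral $\pi/M$. Also, $g$ is conditionally negative definite, because
\[
\log(1+x^2)=2\int_0^\infty(1-\cos sx)\,e^{-s}s^{-1}\,ds.
\]
Applying this property to the measure $\sum_j\delta_{u_j}-MP_0$, which has total mass zero, gives
\[
\sum_{j,j'}g(u_j-u_{j'})\leq2M\sum_jW(u_j)-M^2\bar W+CM.
\]
The diagonal terms on the left sum to $-M\log M$. Hence $Z\leq-\alpha M\bar W+\alpha\log M+C$, and the density is at most $CM^\alpha$.

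Each $\log k_B$ is $Cn\lambda$-Lipschitz, and $p_0$ is bounded below. Therefore
\begin{equation}\label{eq:block}
\sup_\UU k_B\Big/\!\int k_B\,dP_0\leq Cn\lambda\leq n^2.
\end{equation}
Choose $q$ disjoint groups of $n^{10}$ indices. By exchangeability, $\E\prod_j\tilde k_j(u_j)$ is unchanged if each factor is replaced by the average of $\tilde k_j$ over the $j$th group. By Hoeffding's inequality and the density bound, all these averages are within $n^{-2}$ of one, except on an event of probability at most $CM^\alpha ne^{-2n^2}$. On that event, their product is at most $n^{2n}$. The result follows.
\end{proof}

\begin{lem}\label{lem:full}
The law $\tilde\nu$ of the angles $(\xi_1,\ldots,\xi_{2M-1})$ under $\tilde\Pi$ has $\kappa(\tilde\nu)\leq n^3$.
\end{lem}

\begin{proof}
Let $P=\sum_j\omega_j\delta_{u_j}$. The sum of \eqref{eq:labels} over $z$ is $\prod_im_P(X_i)$ times a factor between $1$ and $(1+M\eta\Lambda)^n\leq2$. By (C4) and Lemma~\ref{lem:lik}(b), the density of $\tilde\nu$ is therefore proportional, up to a bounded factor, to
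\[
e^{\ell-\mathcal V}\prod_lf_l,\qquad\text{where }\mathcal V(\xi)=\sum_jV(u_j)=\operatorname{tr}V(J).
\]
Changing one angle changes at most two entries of $L$, so it changes $J$ by a matrix of rank at most four. Write $V$ as a difference of bounded monotone functions. Eigenvalue interlacing then shows that $\mathcal V$ changes by at most $C$. This remains true if an angle is set to zero, since the spectrum stays in $\UU$ by continuity.

Setting the first $D$ angles to zero in $\mathcal V$, we find that $\tilde\nu$ is proportional, up to a factor $e^{CD}$, to $\nu\otimes\nu'$. Here $\nu'$ is the probability distribution of $\xi_{>D}$ with density proportional to $e^{-\mathcal V(0,\xi_{>D})}\prod_{l>D}f_l$. By Lemma~\ref{lem:global}, (P1) and (P2), it suffices to show that $\kappa(\nu')\leq C$.

Fix $l>D$. Setting $\xi_l=0$ splits $J$ into a block that depends only on earlier angles and a block that depends only on later ones. Thus $\nu'$ is within a constant factor, uniformly in $l$, of a product $\nu_l^-\otimes f_l\otimes\nu_l^+$ of probability measures. Let $\xi$ and $\xi'$ be independent draws from $\nu'$. The law of $(\xi'_{<l},\xi_l,\xi_l',\xi_{>l})$ is at most $C\,\nu_l^-\otimes f_l\otimes f_l\otimes\nu_l^+$. So, by (P3),
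\[
\E\,|h(\xi'_{<l},\xi_l,\xi_{>l})-h(\xi'_{<l},\xi'_l,\xi_{>l})|\leq C\int|\partial_lh|\,d\nu'.
\]
Summing over $l$ gives $\E|h(\xi)-h(\xi')|\leq C\int|\nabla h|\,d\nu'$, as required.
\end{proof}

\subsection{From angles to partitions}

Fix a set $A$ of partitions, and put
\[
h=\tilde\Pi(\CC\in A\mid u,\omega),\qquad v=h(1-h).
\]
The function $h$ is symmetric in the atoms, and the eigenvalues of $J$ are simple, so $h$ is a smooth function of the angles. Until further notice, expectations are under $\tilde\Pi$.

\begin{lem}\label{lem:transfer}
We have $\E|\nabla h|\leq Cn^{61}\,\E v$.
\end{lem}

\begin{proof}
Let $\Delta=\sum_{j\neq j'}|u_j-u_{j'}|^{-1}$. Since $\|\partial_lJ\|\leq C$, first-order perturbation theory for simple eigenvalues gives $|\partial_lu_j|\leq C$ and $|\partial_l\omega_j|\leq C\Delta$. The logarithmic derivative of \eqref{eq:labels} in $\xi_l$ is therefore at most $Cn\Delta/\eta$ in absolute value, for every $z$. Now $\partial_lh$ is the conditional covariance of this derivative with the indicator of $A$. That covariance equals $v$ times the difference between the conditional means of the derivative on $A$ and on $A^c$. Hence
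\begin{equation}\label{eq:grad}
|\nabla h|\leq CMn\eta^{-1}\Delta v.
\end{equation}

Fix $j\neq j'$, and divide $\UU$ into $n^2$ equal intervals. Condition on $\omega$, on all locations except $u_j$, and on the interval $I$ that contains $u_j$. As $u_j$ ranges over $I$, each product \eqref{eq:labels} changes by a bounded factor. So do their sum and the functions $h$, $1-h$ and $v$. Since $V$ is bounded, the conditional density of $u_j$ is proportional, up to a bounded factor, to $q(x)=\prod_{s\neq j}|x-u_s|^{2a}$.

Let $d_s=\sup_{x\in I}|x-u_s|$. The average of $\log|x-u_s|$ over $I$ is at least $\log\{d_s/(2e)\}$. Jensen's inequality and direct integration give, respectively,
\[
\int_Iq(x)\,dx\geq|I|\,(2e)^{-2\alpha}\prod_{s\neq j}d_s^{2a},\qquad
\int_I\frac{q(x)}{|x-u_{j'}|}\,dx\leq\frac1a\prod_{s\neq j}d_s^{2a}.
\]
Thus $\E(v/|u_j-u_{j'}|)\leq Cn^2M\,\E v$. Sum over pairs and use \eqref{eq:grad}, noting that $M^4n^3/\eta=n^{61}$.
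\end{proof}

We can now complete the proof. Since $0\leq h\leq1$, we have $\var(h)\leq\inf_\gamma\E|h-\gamma|$. Lemmas~\ref{lem:full} and~\ref{lem:transfer} then give
\[
\tilde\Pi(A)\,\tilde\Pi(A^c)=\E v+\var(h)\leq Cn^{64}\,\E v.
\]
Given $(u,\omega)$, the labels are independent. By the Efron--Stein inequality, and because $\CC_{-i}$ is a function of $z_{-i}$,
\[
\E v\leq\sum_{i=1}^n\E\,\var(1_A\mid u,\omega,z_{-i})\leq\sum_{i=1}^n\E\,\var(1_A\mid\CC_{-i}).
\]
The $i$th term on the right is the minimum of $\E\{1_A-f(\CC_{-i})\}^2$ over functions $f$. By Lemma~\ref{lem:compare}, it changes by a factor $1+o(1)$ when $\tilde\Pi$ is replaced by $\pi_n$. With expectations now under the true posterior,
\begin{equation}\label{eq:cond}
\pi_n(A)\,\pi_n(A^c)\leq Cn^{65}\cdot\frac1n\sum_{i=1}^n\E\,\var(1_A\mid\CC_{-i}).
\end{equation}

The average in \eqref{eq:cond} is the stationary probability that the collapsed sampler moves from $A$ to $A^c$. For the urn sampler, that probability is the same average with $U_{-i}$ in place of $\CC_{-i}$. Under either conditioning, Lemma~\ref{lem:lik}(a) shows that the probabilities of assigning $i$ to each block, or to a new block, are within a factor $\Lambda$ of their prior values. Hence $\var(1_A\mid U_{-i})\geq\Lambda^{-2}\var(1_A\mid\CC_{-i})$.

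Both chains therefore have conductance at least $n^{-66}$. By Cheeger's inequality for reversible chains \citep[][Chapter~13]{lp}, their spectral gaps are at least $n^{-132}/2\geq n^{-133}$.

Finally, a reversible chain with nonnegative eigenvalues and gap at least $n^{-b}$ is within $\{\min_\CC\pi_n(\CC)\}^{-1/2}\exp(-tn^{-b})$ of stationarity after $t$ steps \citep[][Chapter~12]{lp}. Every partition has prior probability at least $\{\min(\alpha,1)/(\alpha+n)\}^n$, and the likelihoods of any two partitions differ by a factor of at most $\Lambda^n$. Thus $\min_\CC\pi_n(\CC)\geq n^{-2n}$, which gives the stated bound. \qed

\section{Proof of Corollary~\ref{cor}}\label{A:cor}

Whatever the state at the beginning of stage $n$, Theorem~\ref{thm:gap} shows that, after $T_n-1$ steps, the law of the partition is within $n^ne^{1-n^2}\leq e^{-n}$ of $\pi_n$. The last relocation draws the particles from their exact conditional law given the partition, and the last replacement preserves $\Pi_n$. This proves the first claim.

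It follows that the mean of $g_\CC$ is within $2e^{-n}$ of $\bar p_n$ in $L_1$. By \eqref{eq:block}, the density $g_\CC$ is at most $Cn\lambda$. The Cauchy--Schwarz inequality now gives
\[
\E\int_\UU|\hat p_{n,N}-\E g_\CC|\,du\leq\Bigl\{\frac{2R}N\,\E\int_\UU g_\CC^2\,du\Bigr\}^{1/2}\leq\Bigl(\frac{Cn\lambda}N\Bigr)^{1/2}\leq\frac n{\sqrt N},
\]
which proves the second claim. \qed

\begin{thebibliography}{99}

\bibitem[Blackwell and MacQueen(1973)]{bm}
Blackwell, D. and MacQueen, J.~B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.}, 1:353--355.

\bibitem[Bush and MacEachern(1996)]{bush}
Bush, C.~A. and MacEachern, S.~N. (1996). A semiparametric Bayesian model for randomised block designs. \emph{Biometrika}, 83:275--285.

\bibitem[Dette and Studden(1997)]{ds}
Dette, H. and Studden, W.~J. (1997). \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley.

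\bibitem[Dixit and Martin(2022)]{dm}
Dixit, V. and Martin, R. (2022). A PRticle filter algorithm for nonparametric estimation of multivariate mixing distributions. arXiv:2204.01646.

\bibitem[Escobar(1994)]{escobar}
Escobar, M.~D. (1994). Estimating normal means with a Dirichlet process prior. \emph{J. Amer. Statist. Assoc.}, 89:268--277.

\bibitem[Ferguson(1973)]{ferguson}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1:209--230.

\bibitem[Ghosal and van der Vaart(2001)]{gv}
Ghosal, S. and van der Vaart, A.~W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29:1233--1263.

\bibitem[Gilks and Berzuini(2001)]{gb}
Gilks, W.~R. and Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. \emph{J. R. Stat. Soc. Ser. B}, 63:127--146.

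\bibitem[Jain and Neal(2004)]{jain}
Jain, S. and Neal, R.~M. (2004). A split-merge Markov chain Monte Carlo procedure for the Dirichlet process mixture model. \emph{J. Comput. Graph. Statist.}, 13:158--182.

\bibitem[Killip and Nenciu(2004)]{kn}
Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004(50):2665--2701.

\bibitem[Levin and Peres(2017)]{lp}
Levin, D.~A. and Peres, Y. (2017). \emph{Markov Chains and Mixing Times}, 2nd edition. American Mathematical Society.

\bibitem[Liu(1996)]{liu}
Liu, J.~S. (1996). Nonparametric hierarchical Bayes via sequential imputations. \emph{Ann. Statist.}, 24:911--930.

\bibitem[Lo(1984)]{lo}
Lo, A.~Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.}, 12:351--357.

\bibitem[Lov\'asz and Simonovits(1993)]{ls}
Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412.

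\bibitem[MacEachern(1994)]{mac94}
MacEachern, S.~N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. \emph{Comm. Statist. Simulation Comput.}, 23:727--741.

\bibitem[MacEachern et~al.(1999)]{mcl}
MacEachern, S.~N., Clyde, M., and Liu, J.~S. (1999). Sequential importance sampling for nonparametric Bayes models: The next generation. \emph{Canad. J. Statist.}, 27:251--267.

\bibitem[Mou et~al.(2019)]{mou}
Mou, W., Ho, N., Wainwright, M.~J., Bartlett, P.~L., and Jordan, M.~I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

\bibitem[Nakano et~al.(2026)]{ntt}
Nakano, F., Trinh, H.~D., and Trinh, K.~D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

\bibitem[Neal(2000)]{neal}
Neal, R.~M. (2000). Markov chain sampling methods for Dirichlet process mixture models. \emph{J. Comput. Graph. Statist.}, 9:249--265.

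\bibitem[Newton et~al.(1998)]{newton}
Newton, M.~A., Quintana, F.~A., and Zhang, Y. (1998). Nonparametric Bayes methods using predictive updating. In \emph{Practical Nonparametric and Semiparametric Bayesian Statistics}, pages 45--61. Springer.

\bibitem[Tokdar et~al.(2009)]{tmg}
Tokdar, S.~T., Martin, R., and Ghosh, J.~K. (2009). Consistency of a recursive estimate of mixing distributions. \emph{Ann. Statist.}, 37:2502--2522.

\bibitem[Tosh and Dasgupta(2014)]{tosh}
Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. In \emph{Proceedings of the 31st International Conference on Machine Learning}.

\bibitem[Wu and Yang(2020)]{wy}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.

\bibitem[Zhang(2026)]{zhang}
Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.

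\end{thebibliography}

\end{document}
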